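# SIZE-INDEPENDENT ACCURACY OF COMBINED TRANSPORTATION EQUILIBRIA: A SHARP BOUND AND A RECURRENCE CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the combined trip generation, distribution, modal split and assignment model of Safwat and Magnanti on networks of unlimited size. The networks have Lipschitz link costs and are laid on a graph of zones of subexponential growth, with the data of every zone subject to a fixed, sufficiently large bound. We show that the worst error that local departures from equilibrium can cause in the cost of a given link is, up to constant factors, the square root of an effective conductance in the zone graph. It follows that all such networks, finite or infinite, have unique equilibrium link costs if and only if random walk on the zone graph is recurrent. When the zones form a square lattice, successive averaging has cost error $O(1/\sqrt{\ln t})$ on every link after $t$ iterations, whatever the size of the network, and no local algorithm has a better size-independent rate.

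## 1. INTRODUCTION

Transportation planners compute equilibria on very large networks, but they use them to answer local questions, such as how congested a bridge will be or how accessible a neighborhood will become. Combined models are meant to make these answers internally consistent. In the simultaneous transportation equilibrium model (STEM) of Safwat and Magnanti [1985], each origin generates trips according to its accessibility, distributes them by a logit rule, and sends them on least-cost modes and routes. Those authors proved existence and uniqueness of equilibrium on a finite network by means of a convex program. Their stated aim was prediction on large-scale systems.

On a large network, however, uniqueness says little about the reliability of a prediction. No computation meets the equilibrium conditions exactly, and no study has good data far beyond its own region. Small errors made in many places might accumulate on a single link. The question is whether a forecast that is nearly in equilibrium around a link must be nearly right on that link, *however large the network is*. Earlier research bears on this question from three directions.

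The first uses the convexity discovered by Beckmann et al. [1956], or monotonicity more generally (Dafermos and Nagurney [1984]). It applies to any number of origin-destination (O-D) pairs. But it bounds errors by a duality gap or a data perturbation summed over the whole network, and that sum grows with the network. Recent work treats aggregate quantities such as project benefits and total cost (Li, Chen and Jin [2026], Cheng and Jiang [2026]). The accuracy of individual link flows has been examined experimentally (Horowitz [1990], Boyce, Ralevic-Dekic and Bar-Gera [2004]).

The second direction studies the spatial decay of sensitivity in optimization. Shin, Anitescu and Zavala [2022] prove exponential decay under uniform second-order and constraint qualification conditions. Rebeschini and Tatikonda [2019] express the sensitivities of smooth single-commodity flows through Green's functions and obtain exponential decay on expanders. These conclusions are local, but their hypotheses do not cover route choice by many O-D pairs. There, path flows can shift over a wide area while link flows barely change.

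The third direction treats a single commodity as an electrical current, for which infinite networks are well understood (Soardi [1994], Lyons and Peres [2016]). In the work closest in spirit to ours, Cianfanelli et al. [2021] evaluate a link improvement through an effective resistance, and show that local approximations to this resistance converge on recurrent networks. With many commodities the electrical description is lost. Indeed, two commodities can already encode general linear programs (Itai [1978]).

We show that an electrical quantity nevertheless gives the exact order of the worst-case error. It is computed on the graph of *zones*, and it does not depend on the roads or the demands. We assume that this graph has subexponential growth, that link costs are Lipschitz, and that the data in each zone obey a common bound, which must be large enough for the lower bounds to hold. Our results are as follows.

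1. Join adjacent zones by unit conductances, and ground each zone through a conductance equal to its permitted equilibrium gap. The largest possible error in a link's cost is, up to constant factors, the square root of the effective conductance from its zone to the ground.
2. Equilibrium link costs are unique on all networks, including infinite ones, exactly when the zone graph is recurrent. The same criterion decides whether finite networks admit size-independent local error guarantees.
3. The square lattice is a borderline case. If the equilibrium conditions hold within $R$ zones of a link, the worst-case error has order $1/\sqrt{\ln R}$. This order is attained with fixed demands on a grid of identical one-way streets.
4. On the square lattice, successive averaging has cost error $O(1/\sqrt{\ln t})$ on every link after $t$ iterations. No local algorithm has a better size-independent rate.

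We know of no published results of this kind, even for fixed demand. Several of the tools are classical. The upper bound adapts the cutoff argument used for Liouville and comparison theorems in elliptic equations, in particular equations with bounded flux (Hwang [1988]). The general lower bound encodes linear equations in route choices, in the spirit of Itai. The bound for algorithms uses indistinguishable neighborhoods, as in Linial [1992].

The next section describes the model, and the third states the main theorems. The fourth section proves them. The fifth treats lattices, street grids, local algorithms and the doubly constrained gravity model. The sixth contains conclusions.

## 2. THE STEM MODEL ON A MAP OF ZONES

We use the following notation:

- $(N,A)$, a finite or countably infinite directed network containing the links of all modes;
- $I\subseteq N$, the set of origins;
- $D_i$, a finite nonempty set of destinations, each reachable from origin $i$;
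- $H_p$, the flow on a simple path $p$ from an origin to one of its destinations;
- $T_{ij}$, the total flow from $i$ to $j$, and $G_i=\sum_j T_{ij}$;
- $f^i_a$, the flow from origin $i$ on link $a$, and $F_a=\sum_i f^i_a$;
- $C_a(F_a)$, the performance function of link $a$;
- $\theta,\alpha,A_j,E_i$, the cost coefficient, accessibility coefficient, attraction constants and generation constants.

### 2.1 MAPS AND NETWORKS

A *map* is an infinite connected undirected graph $X$ whose vertices are called zones and whose graph distance $d$ satisfies

$$\sup_{x}\sum_{x'} e^{-\lambda d(x,x')}<\infty\quad\text{for every }\lambda>0. \tag{2.1}$$

This is our meaning of subexponential growth. It implies that $X$ has a finite maximum degree $\Delta$. The lattices $\mathbb Z^k$ are maps.

Place each node in a zone, and each link in the zone of its tail. Distances between nodes or links are distances between their zones. Zones may be empty, so finite networks are included. We say that the network is *laid on $X$ with bound $K$* if the following conditions hold.

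**(A1)** Each zone contains at most $K$ nodes and at most $K$ links. The ends of a link lie in equal or adjacent zones.

**(A2)** Each $C_a$ is nondecreasing and $K$-Lipschitz, with values in $[1/K,K]$.

**(A3)** The numbers $\theta,\alpha,E_i$ lie in $[1/K,K]$, and $|A_j|\le K$. Each origin can reach one of its destinations by a path of at most $K$ links.

There is no limit on trip lengths or on the sizes of the sets $D_i$. We write $U\lesssim V$ if $U$ is at most $V$ times a constant depending only on $X$ and $K$. We write $U\asymp V$ if also $V\lesssim U$.

### 2.2 TRAVEL BEHAVIOR

For a cost vector $c\in[1/K,K]^A$, let $c_p$ be the cost of path $p$ and let $u_{ij}$ be the least cost from $i$ to $j$. Put

$$\Lambda_i=\ln\sum_{j\in D_i}e^{A_j-\theta u_{ij}},\qquad S_i=\max\{0,\Lambda_i\},\qquad \pi_{ij}=e^{A_j-\theta u_{ij}-\Lambda_i}.$$

The number $S_i$ is the accessibility of $i$. The path flows from $i$ are a *response* to $c$ if

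$$G_i=\alpha S_i+E_i,\qquad T_{ij}=G_i\pi_{ij},\qquad H_p>0\text{ only on least-cost paths}. \tag{2.2}$$

An *equilibrium* is a path flow in which every origin responds to the costs $c_a=C_a(F_a)$. These are the STEM conditions. The logit rule makes long trips rare, in the following sense.

**PROPOSITION 2.1** *There are $K',\lambda>0$, depending only on $X$ and $K$, such that every response satisfies*

$$f^i_a\le w_{ia}:=K'e^{-\lambda d(i,a)},\qquad T_{ij}\le w_{ij}:=K'e^{-\lambda d(i,j)}. \tag{2.3}$$

**PROOF:** Let $\lambda=1/(2K^2)$. Then $\theta u_{ij}\ge 2\lambda d(i,j)$, so (2.1) bounds $\Lambda_i$, and hence $G_i$, from above. By (A3), $\Lambda_i\ge -K-K^3$. Therefore $T_{ij}\lesssim e^{-\theta u_{ij}}$, which gives the second inequality. If a least-cost path from $i$ to $j$ uses link $a$, then also $\theta u_{ij}\ge2\lambda d(i,a)$, and so $T_{ij}\lesssim e^{-\lambda d(i,j)-\lambda d(i,a)}$. Summing over these $j$ gives the first inequality. □

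By (2.1), both $\sum_i w_{ia}$ and $\sum_a w_{ia}$ are uniformly bounded.

If every origin is one of its own destinations, this proof does not use the upper bound on costs. Link flows are then bounded in advance. Polynomial performance functions with bounded coefficients can be cut off above that level without changing any equilibrium.

### 2.3 FORECASTS AND LOCAL GAPS

A *forecast* is a nonnegative path flow that satisfies (2.3) and uses finitely many paths from each origin. Any average of responses is a forecast. To measure its distance from equilibrium at origin $i$, define

$$z_i(H,c)=c\cdot f^i+\frac1\theta\Big[\frac{(G_i-E_i)^2}{2\alpha}+\sum_jT_{ij}\Big(\ln\frac{T_{ij}}{G_i}-A_j\Big)\Big]$$

if $G_i\ge E_i$, and $z_i=\infty$ otherwise. Up to a constant, this is origin $i$'s part of the Safwat–Magnanti objective with the link costs frozen. It can be rewritten as

$$z_i=\sum_{j}\sum_{p:\,i\to j}H_p(c_p-u_{ij})+\frac1\theta\sum_jT_{ij}\ln\frac{T_{ij}}{G_i\pi_{ij}}+\frac1\theta\Big[\frac{(G_i-E_i)^2}{2\alpha}-G_i\Lambda_i\Big].$$

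The first two terms are nonnegative, and they vanish exactly when assignment and distribution obey (2.2). The last term is minimized over $G_i\ge E_i$ exactly at $G_i=\alpha S_i+E_i$. Thus the minimizers of $z_i(\cdot,c)$ are the responses to $c$. The *local gap*

$$g_i(H,c)=z_i(H,c)-\min z_i(\cdot,c)$$

adds up the assignment, distribution and generation errors at origin $i$.

For example, suppose that $i$ responds to assumed costs $\tilde c$, as it does in a sequential planning procedure. Let $H'$ be a response to $c$. Since $z_i(H,\tilde c)\le z_i(H',\tilde c)$,

$$g_i(H,c)\le (c-\tilde c)\cdot(f^i-f'^i)\le\sum_a|c_a-\tilde c_a|\,w_{ia}. \tag{2.4}$$

A *profile* is a function $\gamma:X\to[0,1]$. A forecast $H$, with its own costs $c_a=C_a(F_a)$, is *$\gamma$-accurate* if

$$\min\{1,g_i(H,c)\}\le\gamma_x\quad\text{for every zone }x\text{ and every origin }i\text{ in }x.$$

Nothing is required where $\gamma_x=1$. The $0$-accurate forecasts are the equilibria.

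## 3. A SHARP ERROR BOUND

For a finitely supported function $\eta$ on $X$, let

$$\mathcal E(\eta)=\sum_{\text{edges }xx'}(\eta_x-\eta_{x'})^2,\qquad \mathcal E_\gamma(\eta)=\mathcal E(\eta)+\sum_x\gamma_x\eta_x^2 .$$

For a finite set $W$ of zones, let

$$\operatorname{cap}_\gamma(W)=\inf\{\mathcal E_\gamma(\eta):\ \eta\text{ finitely supported},\ \eta=1\text{ on }W\}.$$

This is the effective conductance from $W$ to the ground when each edge of $X$ has conductance $1$, zone $x$ is grounded through conductance $\gamma_x$, and infinity is grounded. The map is *recurrent* if simple random walk on it returns to its start with probability one. This is equivalent to $\operatorname{cap}_0(o)=0$ for one, and then every, zone $o$ (Lyons and Peres [2016, Chapter 2]).

**THEOREM 3.1 (ERROR BOUND):** *Let $X$ be a map and $\gamma$ a profile.*

*(a) In any network laid on $X$ with bound $K$, let $c$ and $c'$ be the costs of two $\gamma$-accurate forecasts. Then, for every finite set $W$ of zones,*

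$$\sum_{a\text{ in }W}(c_a-c'_a)^2\lesssim\operatorname{cap}_\gamma(W).$$

*For an origin $i$ in zone $o$, the accessibilities at these costs satisfy $|S_i-S_i'|\lesssim\sqrt{\operatorname{cap}_\gamma(o)}$.*

*(b) There is a number $K_0$, depending only on $\Delta$, with the following property. If $K\ge K_0$, then for every zone $o$ some network laid on $X$ with bound $K$ has an equilibrium and a $\gamma$-accurate forecast that share the same trip table, but whose costs $c^*$ and $c$ satisfy*

$$|c_a-c_a^*|\gtrsim\sqrt{\operatorname{cap}_\gamma(o)}\quad\text{for a link }a\text{ in }o.$$

The worst error in a link cost at $o$ therefore has the exact order $\sqrt{\operatorname{cap}_\gamma(o)}$, for every map, zone and profile. The lower bound also holds for flows, by (A2). The upper bound holds for the flow on any link whose slope is at least $1/K$ between the two flows being compared.

**THEOREM 3.2 (RECURRENCE CRITERION):** *Let $X$ be a map and let $K\ge K_0$. Every network laid on $X$ with bound $K$ has an equilibrium, and the following statements are equivalent.*

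*(i) $X$ is recurrent.*

*(ii) Every such network has unique equilibrium link costs.*

*(iii) For every zone $o$ and every $\varepsilon>0$ there are $R$ and $\delta>0$ with this property: in every finite such network, a forecast whose local gaps are at most $\delta$ within distance $R$ of $o$ predicts the equilibrium cost of each link in $o$ to within $\varepsilon$.*

The same conductance controls computation. The *averaging procedure* starts from any forecast $H^0$. At iteration $t$ it finds responses $Y^t$ of all origins to the current costs $c^t$, and sets

$$H^{t+1}=(1-\beta_t)H^t+\beta_tY^t,\qquad \beta_t=\frac2{t+2}.$$

This is the partial linearization of Evans [1976] with predetermined steps (Dunn and Harshbarger [1978], Powell and Sheffi [1982]).

**THEOREM 3.3 (CONVERGENCE):** *In any network laid on $X$ with bound $K$, let $c^*$ be the costs of any equilibrium. For every $t\ge1$ and every link $a$ in a zone $o$,*

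$$|c^t_a-c^*_a|\lesssim\sqrt{\operatorname{cap}_{1/t}(o)},$$

*where $1/t$ denotes the constant profile. If $X$ is recurrent, the right side tends to zero.*

## 4. DERIVATION OF RESULTS

We first establish existence, then the upper bounds, and then the lower bound.

**PROPOSITION 4.1** *Every network laid on a map has an equilibrium.*

**PROOF:** A least-cost path from $i$ to $j$ has at most $K^2$ times as many links as any other path from $i$ to $j$. So only finitely many paths from $i$ can ever occur in a response. The flows on these paths that satisfy (2.3) form a compact convex set. Give the product of these sets over all origins the product topology.

Each $F_a$ is continuous on this product, because $\sum_iw_{ia}<\infty$. The responses of origin $i$ form a nonempty convex set, defined by closed conditions involving finitely many link costs. Hence the correspondence from a forecast to the responses to its costs has closed graph and nonempty convex values. Such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point (Glicksberg [1952]). □

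**PROPOSITION 4.2** *For any forecasts $H,H'$ and cost vectors $c,c'$,*

$$(c-c')\cdot(f^i-f'^i)\le g_i(H,c)+g_i(H',c').$$

**PROOF:** We may assume that both gaps are finite. Add the inequalities $z_i(H,c)-z_i(H',c)\le g_i(H,c)$ and $z_i(H',c')-z_i(H,c')\le g_i(H',c')$. □

Summing this inequality over all origins gives the usual uniqueness proof. We instead sum it with slowly varying weights. Write $\eta_i$ and $\eta_a$ for the values of $\eta$ at the zones of $i$ and $a$.

**PROPOSITION 4.3** *There is a constant $K_1$, depending only on $X$ and $K$, such that for any forecasts $H,H'$, any vector $b$ with $|b_a|\le K$, and any finitely supported $\eta$,*

$$\sum_a\eta_a^2b_a(F_a-F'_a)\le\sum_i\eta_i^2\,b\cdot(f^i-f'^i)+\frac1{4K}\sum_a\eta_a^2b_a^2+K_1\mathcal E(\eta). \tag{4.1}$$

**PROOF:** All sums converge absolutely. The left side minus the first sum on the right equals

$$\sum_{i,a}(\eta_a^2-\eta_i^2)\,b_a\,(f^i_a-f'^i_a). \tag{4.2}$$

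We have $|f^i_a-f'^i_a|\le w_{ia}$ and $|\eta_a^2-\eta_i^2|\le2|\eta_a||\eta_a-\eta_i|+(\eta_a-\eta_i)^2$. Let $\bar w$ be a uniform bound on $\sum_iw_{ia}$. Since

$$2|\eta_ab_a||\eta_a-\eta_i|\le\frac{\eta_a^2b_a^2}{4K\bar w}+4K\bar w(\eta_a-\eta_i)^2,$$

expression (4.2) is at most

$$\frac1{4K}\sum_a\eta_a^2b_a^2+(4K\bar w+K)\sum_{i,a}w_{ia}(\eta_a-\eta_i)^2 .$$

By (A1), it remains to show that $\sum_{x,x'}e^{-\lambda d(x,x')}(\eta_x-\eta_{x'})^2\lesssim\mathcal E(\eta)$.

Choose a geodesic in $X$ for each pair $x,x'$. By the Cauchy–Schwarz inequality, $(\eta_x-\eta_{x'})^2$ is at most $d(x,x')$ times the sum of the squared increments along the geodesic. If the geodesic passes through $v$, then $d(x,x')=d(x,v)+d(v,x')$. An edge at $v$ therefore receives a total coefficient of at most

$$\sum_{x,x'}\big(d(x,v)+d(v,x')\big)e^{-\lambda d(x,v)-\lambda d(v,x')},$$

which is bounded by (2.1). □

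We also need two elementary facts about conductance. Let $(Lh)_x=\sum_{x'\sim x}(h_x-h_{x'})$, where the sum is over the neighbors of $x$.

**PROPOSITION 4.4** *For all zones $x$ and $o$, we have $\operatorname{cap}_\gamma(x)\le\Delta+1$ and*

$$\sqrt{\operatorname{cap}_\gamma(x)}\le\Big(1+\sqrt{d(x,o)\operatorname{cap}_\gamma(x)}\Big)\sqrt{\operatorname{cap}_\gamma(o)}. \tag{4.3}$$

*Moreover, there is a function $h:X\to[0,1]$ with $h_o=1$ such that $(Lh)_x+\gamma_xh_x$ equals $\operatorname{cap}_\gamma(o)$ at $x=o$ and vanishes elsewhere.*

**PROOF:** The indicator of $x$ gives the first bound. If $\eta_o=1$, then $1\le|\eta_x|+\sqrt{d(x,o)\mathcal E(\eta)}$, while $\eta_x^2\operatorname{cap}_\gamma(x)\le\mathcal E_\gamma(\eta)$. These inequalities give (4.3).

Let $h^r$ minimize $\mathcal E_\gamma$ among the functions that equal $1$ at $o$ and vanish beyond distance $r$ from $o$. Truncation shows that $0\le h^r\le1$. The function $Lh^r+\gamma h^r$ vanishes at the zones within distance $r$ other than $o$. Its value at $o$ is therefore $\mathcal E_\gamma(h^r)$, which tends to $\operatorname{cap}_\gamma(o)$. Take a pointwise convergent subsequence. □

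**PROOF OF THEOREM 3.1(a):** Put $b=c-c'$. For an origin $i$ in zone $x$ we have $b\cdot(f^i-f'^i)\lesssim\gamma_x$. This follows from Proposition 4.2 if $\gamma_x<1$, and from (2.3) if $\gamma_x=1$. By (A2),

$$b_a^2\le K\,b_a(F_a-F_a'). \tag{4.4}$$

Hence (4.1) gives $\sum_a\eta_a^2b_a^2\lesssim\mathcal E_\gamma(\eta)$. Taking the infimum over $\eta$ proves the first claim.

For the second claim, let $\hat f^i,\hat T_{ij},\hat G_i$ describe a response to $c$. Its paths cost at least $u'_{ij}$ under $c'$. By Jensen's inequality,

$$\Lambda_i-\Lambda'_i\le\frac{\theta}{\hat G_i}\sum_j\hat T_{ij}(u'_{ij}-u_{ij})\le\frac\theta{\hat G_i}(c'-c)\cdot\hat f^i\lesssim\sum_aw_{ia}|b_a|.$$

The first claim and (4.3) give $|b_a|\lesssim(1+\sqrt{d(i,a)})\sqrt{\operatorname{cap}_\gamma(o)}$. Sum over $a$, and then interchange $c$ and $c'$. Finally, $|S_i-S'_i|\le|\Lambda_i-\Lambda'_i|$. □

**PROOF OF THEOREM 3.3:** Let $H^*$ be the equilibrium, with link flows $F^*$, and put $\Phi_a(F)=\int_{F_a^*}^F(C_a(s)-c^*_a)\,ds$. By (A2),

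$$\frac{(C_a(F)-c_a^*)^2}{2K}\le\Phi_a(F)\le(C_a(F)-c_a^*)(F-F_a^*). \tag{4.5}$$

Fix a finitely supported $\eta$ with $\eta_o=1$, and let $\|\eta\|^2=\sum_x\eta_x^2$. With $b=c^t-c^*$, define

$$V_t=\sum_a\eta_a^2\Phi_a(F_a^t),\qquad U_t=\sum_a\eta_a^2b_a(F^t_a-F^*_a)\ge V_t .$$

Let $\hat F$ be the link flows of $Y^t$, and apply (4.1) to $Y^t$ and $H^*$. By Proposition 4.2, the sum over origins is nonpositive. With (4.4), this gives

$$\sum_a\eta_a^2b_a(\hat F_a-F^*_a)\le\tfrac14U_t+K_1\mathcal E(\eta).$$

Subtracting $U_t$, we get $\sum_a\eta_a^2b_a(\hat F_a-F^t_a)\le-\frac34V_t+K_1\mathcal E(\eta)$. Each $\Phi_a'$ is $K$-Lipschitz and link flows are uniformly bounded. Hence, for a constant $K_2$,

$$V_{t+1}\le(1-\tfrac34\beta_t)V_t+\beta_tK_1\mathcal E(\eta)+\beta_t^2K_2\|\eta\|^2 .$$

Enlarge $K_2$ so that $V_0\le4K_2\|\eta\|^2$ for every starting forecast. Induction, using $(t+1)/(t+2)^2\le1/(t+3)$, then gives

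$$V_t\le\tfrac43K_1\mathcal E(\eta)+\frac{8K_2\|\eta\|^2}{t+2}\lesssim\mathcal E_{1/t}(\eta).$$

Now use (4.5) and take the infimum over $\eta$. For each fixed $\eta$ we have $\mathcal E_{1/t}(\eta)\to\mathcal E(\eta)$. Therefore $\operatorname{cap}_{1/t}(o)\to\operatorname{cap}_0(o)$, which proves the last assertion. □

We turn to the lower bound. The next proposition shows that route choice can reproduce any local least-squares problem with bounded integer coefficients, without disturbing the trip table. All paths in the network are available to its users.

**PROPOSITION 4.5** *Let $n\ge2$, and let $M$ be an integer matrix whose rows and columns are placed in zones. Suppose that:*

- *each zone has at most $n$ rows and at most $n$ columns;*
- *every row and column has $\ell^1$-norm between $1$ and $n$;*
- *$M_{ev}\ne0$ only if row $e$ and column $v$ lie in equal or adjacent zones.*

*Then there is a network laid on $X$, with a bound depending only on $n$, that has a forecast $H(y)$ for each vector $y$ with $|y_v|\le1$. These forecasts have the following properties.*

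*(i) $H(0)$ is an equilibrium, and all $H(y)$ have the same trip table.*

*(ii) The zone of each row $e$ contains a link whose cost under $H(y)$ exceeds its cost under $H(0)$ by $(My)_e$.*

*(iii) Each column $v$ corresponds to an origin in its zone with gap at most $(10+n^2)\,|(M^TMy)_v|$. All other gaps are zero.*

**PROOF:**

*A signed graph.* We build a bipartite graph whose vertices are called *choices* and *corridors*. The columns are choices and the rows are corridors. Join column $v$ to row $e$ by $|M_{ev}|$ paths, called *legs*, of the form

$$v=r_0,\ a_1,\ r_1,\ \dots,\ a_{n+1},\ r_{n+1},\ e .$$

The corridors $a_k$ and the choices $r_k$ with $k\ge1$ are new, and are placed in the zone of $v$. With $\sigma=\operatorname{sign}M_{ev}$, define a signed incidence matrix $B$ by

$$B(a_k,r_{k-1})=1,\qquad B(a_k,r_k)=-1,\qquad B(e,r_{n+1})=\sigma .$$

Give $e$, and every corridor on a leg ending at $e$, the slope $s_e=1+(n+1)\sum_v|M_{ev}|$.

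Write $J_e=(My)_e$, and extend $y$ to the new choices by $y_{r_k}=y_v-k\sigma J_e/s_e$. Then $|y_r|\le2$ for every choice $r$. Direct substitution gives $(By)_{a_k}=\sigma J_e/s_e$ and $(By)_e=J_e/s_e$. The numbers $b_a=s_a(By)_a$ therefore satisfy $b_{a_k}=\sigma J_e$, $b_e=J_e$ and $|b_a|\le n$. Consequently

$$(B^Tb)_v=(M^TMy)_v\ \text{ for each column }v,\qquad (B^Tb)_r=0\ \text{ for every other choice }r. \tag{4.6}$$

*The network.* A corridor shares a choice with at most $n$ other corridors. We can therefore color the corridors with $1,\dots,n+1$ so that corridors sharing a choice have different colors.

Each corridor $a$ becomes two links $a^+$ and $a^-$, with their own end nodes. Each choice $r$ becomes an origin with a single destination and two routes $r^+$ and $r^-$. Route $r^\pm$ traverses the links $a^{\pm B(a,r)}$ for the corridors $a$ adjacent to $r$, in increasing order of color. Private connector links of constant cost $1$ join the origin, these links and the destination. All nodes inherit the zones of their corridors or choices.

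There are no other paths from the origin of $r$ to its destination. Indeed, colors increase along every path. The successive connectors and corridor links of such a path therefore trace a closed walk from $r$ in the bipartite graph that visits at most $n+1$ corridors, each exactly once. Every cycle in that graph contains a whole leg, and so more than $n+1$ corridors. Hence the walk lies in a tree, and it must leave each corridor along the edge by which it entered. All its connectors thus belong to $r$. Since $r^+$ and $r^-$ meet only at their ends, the path is one of them.

*Flows and costs.* Let $H(y)$ put flow $3\pm y_r$ on route $r^\pm$. The flow on $a^\pm$ is then $3\deg(a)\pm(By)_a$. Give both links the performance function

$$n+1+s_a\big(F-3\deg(a)\big),$$

truncated to the interval $[1,2n+1]$. Their costs under $H(y)$ are $n+1\pm b_a$, which proves (ii). Route $r^\pm$ costs $\bar u_r\pm\omega_r$, where $\omega=B^Tb$ and $\bar u_r$ is a bounded number independent of $y$.

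Take $\theta=\alpha=1$ and $E_i=5$, and give the destination of $r$ the attraction constant $\bar u_r+1$. When $\omega_r=0$, the origin has accessibility $1$ and generates $6$ trips. This proves (i). Every split of these trips between the two routes is a response to the costs of $H(0)$, so each $H(y)$ satisfies (2.3).

In general, the accessibility is $1+|\omega_r|$. The assignment part of the gap is then at most $10|\omega_r|$, and the generation part is $\omega_r^2/2$. Since $|\omega_r|\le n^2$, statement (iii) follows from (4.6). All the data are bounded in terms of $n$. □

**PROOF OF THEOREM 3.1(b):** Let $\kappa=\operatorname{cap}_\gamma(o)$. We may assume that $\kappa>0$. The construction has two parts. Route shifts spread over the whole map sustain a cost difference of order $\kappa$, and a short chain of doublings raises this difference to order $\sqrt\kappa$.

Let $\ell\ge0$ be the least integer with $4^\ell\kappa\ge1$. Then $\ell\kappa\le1$ and $4^\ell\kappa\le\max\{4,\Delta+1\}$. Choose a geodesic $o=x_0,x_1,\dots,x_\ell=o'$, and let $\kappa'=\operatorname{cap}_\gamma(o')$. By (4.3), $\kappa'\ge\kappa/4$. Let $h$ be the function of Proposition 4.4 for the zone $o'$.

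The matrix $M$ has a variable $y_x$ in each zone $x$, and a variable $\zeta_k$ in zone $x_k$ for $1\le k\le\ell$. Write $\zeta_0=0$ and $\zeta_{\ell+1}=y_{o'}$. The rows of $M$ are the linear forms

- $y_x-y_{x'}$ for each edge $xx'$ of $X$, placed at one of its ends;
- $\zeta_{k+1}-2\zeta_k$ for $0\le k\le\ell$, placed at $x_k$.

Proposition 4.5 applies with $n=\Delta+3$, and this determines $K_0$.

For a small $\varepsilon>0$, put $J_k=2^{\ell-k}\varepsilon\kappa/4$ and $\varepsilon'=\varepsilon\kappa/(4\kappa')\le\varepsilon$. Assign values to the variables by

$$\zeta_{k+1}=2\zeta_k+J_k\quad(0\le k\le\ell),\qquad y_x=\zeta_{\ell+1}+\varepsilon'(1-h_x).$$

Then $0\le\zeta_k\le4^\ell\kappa\varepsilon/3$. So all values lie in $[0,1]$ if $\varepsilon$ is small enough in terms of $\Delta$.

Apply $M^TM$ to this vector. The entry at $\zeta_k$, for $1\le k\le\ell$, is $J_{k-1}-2J_k=0$. The entry at a zone $x\ne o'$ is $-\varepsilon'(Lh)_x=\varepsilon'\gamma_xh_x$. The entry at $o'$ is $J_\ell+\varepsilon'(\gamma_{o'}-\kappa')=\varepsilon'\gamma_{o'}$. The corresponding forecast is therefore $\gamma$-accurate if also $\varepsilon\le1/(10+n^2)$. Finally, the row with $k=0$ gives a link in zone $o$ whose cost differs from its equilibrium value by

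$$J_0=2^\ell\varepsilon\kappa/4\ge\varepsilon\sqrt\kappa/4. \qquad\square$$

**PROOF OF THEOREM 3.2:** Existence is Proposition 4.1.

Suppose that $X$ is recurrent. Theorem 3.1(a) with $\gamma=0$ gives (ii). For (iii), choose a finitely supported $\eta$ with $\eta_o=1$ and $\mathcal E(\eta)$ as small as desired. Choose $R$ so that its support lies within distance $R$ of $o$, and then choose $\delta<1$ so that $\delta\|\eta\|^2$ is as small as desired. Apply Theorem 3.1(a) to the forecast and an equilibrium, with $\gamma=\delta$ within distance $R$ and $\gamma=1$ elsewhere.

Suppose that $X$ is not recurrent. Theorem 3.1(b) with $\gamma=0$ gives two equilibria whose costs on a link in $o$ differ by some $J_0>0$. Thus (ii) fails. In that network, the routes of an origin stay within distance $1$ of it. For any $R$, keep only the origins within distance $R+2$ of $o$, together with their routes. The two restricted forecasts on this finite network have zero gaps within distance $R$, and their costs still differ by $J_0$. At least one of them is in error by $J_0/2$ or more, so (iii) fails. □

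The two equilibria in this proof have the same O-D costs, accessibilities and trip tables, although generation is elastic. No comparison of these quantities would reveal that they differ.

## 5. SPECIAL AND LIMITING CASES

### 5.1 LATTICES

**PROPOSITION 5.1** *Let $X=\mathbb Z^k$. Let $\gamma=\delta$ within distance $R$ of $o$ and $\gamma=1$ elsewhere. Suppose that $\rho=\min\{R,\delta^{-1/2}\}$ is finite and at least $2$, and that $K\ge K_0$. Then the conductance and the worst link cost error at $o$ have the following orders.*

| Map | $\operatorname{cap}_\gamma(o)$ | Worst error |
|---|---|---|
| $\mathbb Z$ | $1/\rho$ | $1/\sqrt\rho$ |
| $\mathbb Z^2$ | $1/\ln\rho$ | $1/\sqrt{\ln\rho}$ |
| $\mathbb Z^k,\ k\ge3$ | $1$ | $1$ |

**PROOF:** By Theorem 3.1, it suffices to estimate the conductance. For $k\ge3$ the lattice is not recurrent, so the conductance lies between two positive constants.

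For $k=1$ and $k=2$, the upper bounds come from the positive parts of

$$1-\frac{d(o,x)}{\rho}\qquad\text{and}\qquad1-\frac{\ln(1+d(o,x))}{\ln(1+\rho)},$$

respectively. For the lower bounds, let $\eta_o=1$. On the annulus $\rho<d(o,x)\le2\rho$ we have $\gamma_x\ge\rho^{-2}$. If $\eta\ge1/2$ throughout this annulus, then $\mathcal E_\gamma(\eta)\gtrsim\rho^{k-2}$. Otherwise $\eta$ drops by $1/2$ between $o$ and a zone within distance $2\rho$. The effective resistance between two such zones is $O(\rho)$ in $\mathbb Z$ and $O(\ln\rho)$ in $\mathbb Z^2$ (Lyons and Peres [2016, Chapter 2]). This gives the required lower bound on $\mathcal E(\eta)$. □

On $\mathbb Z^2$, large errors can affect only a few links at once. Suppose that $\delta=0$, and let $W$ be the ball of radius $R/2$ about $o$. A linear cutoff gives $\operatorname{cap}_\gamma(W)\lesssim1$. By Theorem 3.1(a), only $O(1/\varepsilon^2)$ links in $W$ can have cost errors above $\varepsilon$, regardless of $R$.

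Errors in the data can be treated as local gaps.

**COROLLARY 5.2** *Suppose that two networks laid on $\mathbb Z^2$ with bound $K$ differ only in their data $C_a$, $A_j$ and $E_i$. Suppose that, within distance $R\ge2$ of $o$, the $E_i$ agree and the $C_a$ and $A_j$ differ by at most $\delta\le1/2$. Then their equilibrium link costs in zone $o$ differ by $O\big(1/\sqrt{\ln\min\{R,1/\delta\}}\big)$.*

**PROOF:** Regard an equilibrium of the second network as a forecast for the first. For an origin within distance $R/2$ of $o$, the argument for (2.4) applies, with the additional term $\theta^{-1}\sum_j|A_j-\tilde A_j|w_{ij}$. Here $\tilde A_j$ denotes the data of the second network. The local gap is therefore $O(\delta+e^{-\lambda R/4})$. If $\min\{R,1/\delta\}$ is large, apply Theorem 3.1(a) and the conductance estimate above. Otherwise the claim follows from (A2). □

### 5.2 A GRID OF IDENTICAL STREETS

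The networks of Proposition 4.5 need not be planar. We now show that the two-dimensional rate is attained on an ordinary street grid.

We use fixed demands, which are a special case of STEM. To see this, give each group of trips its own origin, attached by a connector of constant cost, and a single destination with $A_j=0$. Then $S_i=0$ and $G_i=E_i$. All feasible flows below are bounded, so the performance functions can be cut off to satisfy (A2).

**THEOREM 5.3** *For every sufficiently large integer $R$ there are two networks on the same finite square grid of one-way streets, with the following properties.*

*(i) They are laid on $\mathbb Z^2$ with an absolute bound $K$. They have the same fixed demands, and each trip uses at most five street links.*

*(ii) Every street link has cost $1+F_a$ in the first network and $1+F_a+b_a$ in the second, where $|b_a|\le1/R$.*

*(iii) There is a link $a_0$ such that $b$ vanishes within distance $R$ of $a_0$, but the equilibrium flows and costs on $a_0$ differ by $\gtrsim1/\sqrt{\ln R}$.*

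**PROOF:**

*Blocks.* Index the blocks of the grid by $q\in\mathbb Z^2$ with $|q|_\infty\le4R$. All streets point east or north. Let $\psi$ be a function on the blocks, taken to be zero outside the grid. Define $(\partial\psi)_a$ to be its value on the left of link $a$ minus its value on the right.

A rectangle $Q$ of blocks defines a group of trips from its southwest corner to its northeast corner. The *upper route* of this group goes north and then east, and its *lower route* goes east and then north. Moving $y$ trips from the upper route to the lower changes the link flows by $y\,\partial1_Q$.

The cost of any path of this group is the cost of the upper route plus $\sum_{q\in U}(\partial^Tc)_q$, where $U$ is the set of blocks between the upper route and the path. If $U$ is nonempty, it contains the northwest block of $Q$.

*The trip table.* Fix $\ell\ge0$, to be chosen below. For each stage $k=0,\dots,\ell-1$, define weights $\mu$ on five blocks, with coordinates measured from $(3k,3k)$:

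| Block | $(0,1)$ | $(1,0)$ | $(2,1)$ | $(1,2)$ | $(3,2)$ |
|---|---|---|---|---|---|
| $\mu$ | $2^k$ | $-2^k$ | $-2^k$ | $2^{k+1}$ | $-2^{k+1}$ |

Set $\mu=2^\ell$ on the final block $q^*=(3\ell,3\ell+1)$, and $\mu=0$ elsewhere. Stage $k$ has total weight $-2^k$, so $\sum_q\mu_q=1$. In the same relative coordinates, each stage has five rectangles of blocks:

$$Q_1=[0,1]\times[0,1],\qquad Q_2=[0,2]\times\{1\},\qquad Q_3=[1,2]\times[0,2],$$
$$Q_4=[1,3]\times\{2\},\qquad Q_5=\{3\}\times[2,4].$$

Block $(3,4)$ is the first block of the next stage, or is $q^*$. In each of these rectangles the weights sum to zero, and the only positive weight is on the northwest block.

Create a group of two trips for each of these $5\ell$ rectangles, and for each single block with $\mu=0$. In the *base flow*, each group puts one trip on its upper route and one on its lower route. A block belongs to at most four groups, so a link carries at most $8$ of these trips. Add one-link trips to bring the base flow on every street link to $9$.

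Suppose that $\partial^Tc$ is a nonnegative multiple of $\mu$. Then the path cost formula shows that the upper and lower routes of every group are both least-cost paths.

*Feasible changes.* We claim that every $\psi$ with $\mu\cdot\psi=0$ can be written as $\sum_Qy_Q1_Q$, summed over the groups, with $|y_Q|\le22\|\psi\|_\infty$.

Proceed stage by stage. Let $y_0$ be the coefficient of the preceding $Q_5$, or $0$ in the first stage. Solve

$$y_0+y_1+y_2=\psi(0,1),\qquad y_1+y_3=\psi(1,0),\qquad y_2+y_3=\psi(2,1),$$
$$y_3+y_4=\psi(1,2),\qquad y_4+y_5=\psi(3,2).$$

This gives

$$y_3=\tfrac12\big[y_0+\psi(1,0)+\psi(2,1)-\psi(0,1)\big],\qquad y_5=y_3+\psi(3,2)-\psi(1,2).$$

By induction over the stages, all these coefficients are at most $7\|\psi\|_\infty$ in absolute value. Now use the single-block groups to match $\psi$ wherever $\mu=0$. Their coefficients are at most $22\|\psi\|_\infty$ in absolute value. The remaining discrepancy is supported on $q^*$ and is orthogonal to $\mu$, so it is zero. This proves the claim.

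*The equilibrium.* The matrix $\partial^T\partial$ is the lattice Laplacian on the blocks with zero boundary values. Let $\Gamma$ be its inverse, and let $m=\mu\cdot\Gamma\mu$. For a cost perturbation $b$ with $|b_a|\le1/2$, put

$$\chi=\Gamma\partial^Tb,\qquad\psi=\frac{\mu\cdot\chi}{m}\,\Gamma\mu-\chi. \tag{5.1}$$

Then $\mu\cdot\psi=0$. The link flows $9+\partial\psi$ have costs $c=10+\partial\psi+b$, and these costs satisfy $\partial^Tc=(\mu\cdot\chi)\mu/m$. Hence these flows are an equilibrium whenever

$$\mu\cdot\chi\ge0\quad\text{and}\quad\|\psi\|_\infty\le1/22. \tag{5.2}$$

They are unique, because the network is finite and its street costs are strictly increasing. For $b=0$ we recover the base flow.

*Estimates.* Write $\|\nu\|_\Gamma^2=\nu\cdot\Gamma\nu$. We use three standard facts about effective resistance in the square lattice (Lyons and Peres [2016, Chapter 2]):

- $\Gamma_{qq}\lesssim\ln R$ for every block $q$;
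- $\Gamma_{qq}\gtrsim\ln R$ when $|q|_\infty\le2R$;
- $\|1_q-1_{q'}\|_\Gamma^2$ is at most the lattice distance from $q$ to $q'$.

Since the weights sum to $1$,

$$\|\mu-1_{q^*}\|_\Gamma\le\sum_q|\mu_q|\,\|1_q-1_{q^*}\|_\Gamma\le\sum_{k<\ell}7\cdot2^k\sqrt{6(\ell-k)}\lesssim2^\ell .$$

Take the largest $\ell$ with $4^\ell\le\varepsilon_0\ln R$, where $\varepsilon_0$ is a small absolute constant. For large $R$, the support of $\mu$ lies within distance $O(\ln\ln R)$ of the center. The triangle inequality gives $m\asymp\ln R$. Therefore $|(\Gamma\mu)_q|\le\sqrt{\Gamma_{qq}\,m}\lesssim m$ for every block $q$.

Let $\phi_q=\min\{1,\,2-|q|_\infty/(2R)\}$, and take $b=\varepsilon\,\partial\phi$ with $0<\varepsilon\le1$. Then $|b_a|\le1/R$, and $b$ vanishes within distance $R$ of the four links around $q^*$. In (5.1) we have $\chi=\varepsilon\phi$ and $\mu\cdot\chi=\varepsilon$, so $\|\psi\|_\infty\lesssim\varepsilon$. Thus (5.2) holds for a small absolute constant $\varepsilon$. Finally,

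$$(\partial^T\partial\psi)_{q^*}=\frac{\varepsilon2^\ell}{m}\gtrsim\frac1{\sqrt{\ln R}} .$$

The left side is a signed sum of the flow changes on the four links around $q^*$. One of these links is the required $a_0$. □

The case $\ell=0$ is already instructive. Every block but one is crossed by its own local trips, and the remaining block might be a park. The same calculation shows that distant cost changes of size $1/R$ alter the traffic beside the park by an amount of order at least $1/\ln R$.

The example does not depend on exact equalities in the data. Add independent mean-zero noise $\xi_a$ to the street costs, with $|\xi_a|\le\varepsilon_1/\ln R$, and compare $b=\xi+\frac\varepsilon2\partial\phi$ with $b=\xi+\varepsilon\,\partial\phi$. The noise enters each $\chi_q$, and also $\mu\cdot\chi$, through a linear form of squared norm $O(\ln R)$. If $\varepsilon_1$ is small in terms of $\varepsilon$, Hoeffding's inequality and a union bound show that all these terms are below $\varepsilon/2$ in absolute value, with probability tending to one. For small $\varepsilon$, condition (5.2) then holds in both networks. By the linearity of (5.1), half of the previous difference remains.

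### 5.3 LOCAL ALGORITHMS

Consider an iterative algorithm that keeps a state at each link and each origin. The state of a link includes an estimate of its cost. We call the algorithm *local* if each state, initially and after each iteration, is a deterministic function of

- the data and previous states within a fixed distance, and
- any quantities common to the whole network, such as a step size found by line search.

The function must be the same at every location. On networks with trips of bounded length, the averaging, Frank–Wolfe and Evans procedures are local when they start from free-flow costs and break ties by a uniform rule. A sweep that updates the origins one after another need not be local.

**COROLLARY 5.4** *For networks laid on $\mathbb Z^2$ with bound $K$, the averaging procedure has cost error $O(1/\sqrt{\ln t})$ on every link after $t\ge2$ iterations. Conversely, suppose that $K$ exceeds an absolute constant. Then every local algorithm has, for each $t\ge2$, a finite planar network in this class on which some link's cost error after $t$ iterations is $\Omega(1/\sqrt{\ln t})$. The last constant depends only on the algorithm's fixed distance.*

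**PROOF:** The first claim follows from Theorem 3.3 and the conductance estimate in Proposition 5.1.

For the second claim, take $R$ to be a sufficiently large multiple of $t$, and place the two grids of Theorem 5.3 side by side as a single network. Both grids receive the same common quantities. By induction on the iterations, their states agree on a neighborhood of $a_0$ whose radius shrinks by a fixed amount at each iteration. After $t$ iterations, the two copies of $a_0$ still have the same estimate. Their equilibrium costs differ by $\gtrsim1/\sqrt{\ln R}$, so one of the estimates is wrong by at least half that difference. □

Thus $\exp(\Theta(1/\varepsilon^2))$ local iterations are necessary and sufficient to guarantee cost accuracy $\varepsilon$ on every link of every such network. The worst network grows with $t$. The result is consistent with the faster convergence that eventually occurs on any fixed finite network.

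### 5.4 THE DOUBLY CONSTRAINED GRAVITY MODEL

Safwat and Magnanti recover prescribed productions and attractions as a limit of STEM. If these totals are instead imposed as constraints, as in Evans [1976], the analogue of Corollary 5.2 is false.

Take a two-way grid of $4R\times4R$ nodes with link costs $1+F_a$. Let every node produce one trip and attract one trip, with all destinations allowed. Now raise the attractions by $1/R$ in the $R$ easternmost columns, and lower them by $1/R$ in the $R$ westernmost columns. By conservation of flow, the net traffic across the middle of the grid changes by $4R$. Only $8R$ links cross the middle, so the flow and cost on one of them change by at least $1/2$.

In STEM on the same grid, any bounded changes to the $A_j$ and $E_i$ in those columns alter these costs by $O(1/\sqrt{\ln R})$. Letting demand respond to accessibility, without imposing attraction totals, therefore gives a stability that the doubly constrained model lacks.

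## 6. SUMMARY AND CONCLUSIONS

For STEM networks with bounded zonal data and Lipschitz costs, laid on a map of subexponential growth, we have determined the worst-case effect of local equilibrium errors on a single link up to constant factors. The effect is the square root of an effective conductance in the map. Recurrence of the map is the exact condition for uniqueness on all infinite networks and for size-independent local accuracy on finite ones.

The square lattice meets this condition, but barely. Link predictions are determined by nearby data, and simple averaging converges at a rate independent of network size. In the worst case, however, accuracy $\varepsilon$ on a given link requires a study radius, an inverse gap tolerance and a number of local iterations that are each $\exp(\Theta(1/\varepsilon^2))$. The cause is deterministic route choice. Short trips can pass a disturbance from one block to the next while the trip table remains unchanged.

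These are worst-case statements, and we have not calibrated their constants on real networks. The bound on zonal data also excludes road hierarchies whose capacities and typical trip lengths grow with the size of the region. The corresponding criterion for such hierarchies remains open.
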